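\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\traj}{\mathcal{W}_{t_0\to T}}
\newcommand{\Ea}{\boldsymbol{E}_\alpha^{\rho}}
\newcommand{\PMag}{\mathbf{PMag}^{\rho}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Iinf}{\mathrm{I}_\infty}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1.}}

\title{Topological Generalization Bounds\\ by Telescoping Along a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

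\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the topological generalization bounds of Andreeva, Dupuis, Sarkar,
Birdal and \c{S}im\c{s}ekli. These bounds control the worst generalization error along a discrete
training trajectory by its $\alpha$-weighted lifetime sum or by its positive magnitude. The
existing proof of the lifetime-sum bound combines PAC-Bayesian theory for random sets, covering
and packing numbers, and a construction of disjoint paths in a minimum spanning tree. We show that
all of these can be dropped. Telescoping an exponential along the tree bounds a maximum by a
weighted sum, and the lifetime sum appears directly in the total weight. The dependence between
the data and the trajectory costs one change of measure. A second choice of weights gives the
magnitude bound. Both theorems are recovered in full, including for data-dependent pseudometrics,
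with smaller constants and without the additive discretization error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learning algorithm generalizes when its performance on the training data predicts its
performance on new data. Given a loss $\ell:\R^d\times\mathcal{Z}\to\R$ and a data distribution
$\mu_z$, the two performances are measured by the \emph{risk} and the \emph{empirical risk},
\begin{align*}
  \mathcal{R}(w):=\E_{z\sim\mu_z}[\ell(w,z)],\qquad
  \widehat{\mathcal{R}}_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i),
\end{align*}
where $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$. A stochastic optimizer run on $S$ produces
iterates $w_0,w_1,\dots$, and one would like to bound the \emph{generalization error}
$G_S(w):=\mathcal{R}(w)-\widehat{\mathcal{R}}_S(w)$ at all of them at once.

One line of work does so through the fractal dimension of the trajectory
\cite{simsekli,birdal,hodgkinson,dupuis23}. A finite trajectory, however, has dimension zero.
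Andreeva et al.~\cite{andreeva} therefore replaced the dimension by two quantities that remain
informative on finite sets, the \emph{$\alpha$-weighted lifetime sum} $\Ea$ and the
\emph{positive magnitude}. Up to constants, their first main theorem says that, with probability
at least $1-\zeta$,
\begin{align}
  \label{eq:informal}
  \max_k G_S(w_k)\lesssim
  \sqrt{\frac{\log(1+n^{\alpha/2}\Ea)+\Iinf+\log(1/\zeta)}{n}},
\end{align}
where $\Iinf$ measures the dependence between the data and the trajectory.

The proof of \eqref{eq:informal} in \cite[Appendix B]{andreeva} has four stages.
(i)~The PAC-Bayesian theory of random sets \cite{dupuis24} reduces the problem to a Rademacher
complexity. (ii)~The trajectory is replaced by a net, to which Massart's lemma is applied.
(iii)~The size of the net is bounded by a packing number. (iv)~The packing number is bounded in
terms of $\Ea$, by following a minimum spanning tree out of each ball of the packing and pairing
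up the paths that share an edge. We know of no later proof that departs from this route. The
stability bounds of \cite{tuci} import the resulting Rademacher estimate, and the recent survey
\cite{leroux} also reaches the theorem through PAC-Bayes and covering numbers. One could shorten
(iii) and (iv) by choosing the net greedily along a tour of the tree, but the net and its
approximation error would remain.

Our starting point is an older idea. Hunter \cite{hunter} and Worsley \cite{worsley} improved the
union bound for events indexed by a tree, with root $r$ and parent map $p$, to
\begin{align}
  \label{eq:hunter}
  \Prob\Big(\bigcup_b A_b\Big)\le\Prob(A_r)+\sum_{b\ne r}\Prob\big(A_b\setminus A_{p(b)}\big).
\end{align}
In the same spirit, connectedness of a class of classifiers has been used to sharpen
generalization bounds \cite{sill,vorontsov}. Sums over edges also occur in the theory of
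magnitude, in the formula for the magnitude of a tree \cite{leinster,bouafia}, and maximum
diversity has a related subadditivity property \cite{aishwarya}. We invoke none of these results,
but our main step is an analogue of \eqref{eq:hunter} for exponential moments.

\paragraph{Contributions}
We reprove both main theorems of \cite{andreeva}. Apart from the inequalities of Jensen and
H\"older, the only result we quote is McDiarmid's inequality.
\begin{itemize}[itemsep=2pt,topsep=2pt,leftmargin=.2in]
  \item We remove the net, the packing and the disjoint paths. The usual proof of Massart's lemma
  \cite{massart} bounds a maximum of exponentials by their sum. A two-line telescoping argument
  shows that each term of that sum may be weighted by the $\alpha$-th power of a rescaled edge
  length. This replaces stages (ii)--(iv), and it is the new step.
  \item We remove PAC-Bayesian theory. Stage (i) follows from the classical bound for a fixed set
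  and the definition of $\Iinf$. This change of measure is the max-information argument of Dwork
  et al.~\cite{dwork}; see \cite{hodgkinson} for its use with trajectories.
  \item We obtain the two theorems from a single lemma, and both improve. In the lifetime-sum
  bound the complexity term is divided by $\sqrt2$ and the term $2B/\sqrt n$ disappears. In the
  magnitude bound the term $sB^2/n$ is divided by $4$.
\end{itemize}
The results are stated in Section~\ref{sec:main} and proved in full in
Appendix~\ref{sec:proofs}.

\section{Technical Background}
\label{sec:background}

In this section, $(X,\rho)$ is a nonempty finite pseudometric space.

\paragraph{$\alpha$-weighted lifetime sums}
Give each edge $\{a,b\}$ the length $\rho(a,b)$, and let $\mathcal{T}$ be a minimum spanning tree
(MST) of $X$, that is, a spanning tree of least total length. For $\alpha\ge0$, set
\begin{align*}
  \Ea(X):=\sum_{\{a,b\}\in\mathcal{T}}\rho(a,b)^\alpha .
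\end{align*}
The edge lengths of $\mathcal{T}$ are the lifetimes of the degree-$0$ persistent homology of $X$
(see \cite{schweinhart}), which explains the name. We use only the displayed formula, and either
convention for $0^0$ is allowed.

\paragraph{Positive magnitude}
Let $\lambda>0$, and let $X_0\subseteq X$ contain one point from each class of the equivalence
relation $\rho(a,b)=0$. Following \cite{andreeva}, $(X,\lambda\rho)$ \emph{admits a positive
magnitude} if the matrix $(e^{-\lambda\rho(a,b)})_{a,b\in X_0}$ is positive definite. There is
then a unique $\beta:X\to\R$ that vanishes outside $X_0$ and satisfies
\begin{align}
  \label{eq:weighting}
  \sum_{b\in X}e^{-\lambda\rho(a,b)}\beta(b)=1
\end{align}
for all $a\in X_0$. Equivalent points have the same distances to all others, so
\eqref{eq:weighting} holds for all $a\in X$. The magnitude \cite{leinster} is $\sum_b\beta(b)$,
and the positive magnitude is $\PMag(\lambda X):=\sum_b\beta(b)_+$, where $x_+:=\max(x,0)$.

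\paragraph{Total mutual information}
For random elements $U$ and $V$, let
$\Iinf(U,V):=\log\sup_A\Prob_{U,V}(A)/(\Prob_U\otimes\Prob_V)(A)$. When it is finite, this is the
least number $I\ge0$ such that
\begin{align}
  \label{eq:change}
  \Prob_{U,V}(A)\le e^{I}\,(\Prob_U\otimes\Prob_V)(A)\qquad\text{for every measurable }A.
\end{align}

\section{Main Theoretical Results}
\label{sec:main}

Section~\ref{sec:setup} recalls the setting of \cite{andreeva}. The two bounds follow in
Sections~\ref{sec:ph} and~\ref{sec:mag}.

\subsection{Mathematical setup}
\label{sec:setup}

\paragraph{Random trajectories}
The trajectory is the random set $\traj:=\{w_i:t_0\le i\le T\}\subset\R^d$. The iterates and the
finite times $t_0\le T$ may depend on $S$ and on the randomness of the algorithm. For
measurability, a finite set is identified with the list of its points in lexicographic order.

\paragraph{Lipschitz condition}
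Write $\boldsymbol{L}_S(w):=(\ell(w,z_1),\dots,\ell(w,z_n))$.

\begin{definition}[\cite{andreeva}]
  Let $q\ge1$, $L>0$, and let $\rho$ be a pseudometric on $\R^d$, which may depend on $S$. The
  loss is \emph{$(q,L,\rho)$-Lipschitz} if
  $\|\boldsymbol{L}_S(w)-\boldsymbol{L}_S(w')\|_q\le Ln^{1/q}\rho(w,w')$ for all $w,w'$.
\end{definition}

This covers the Euclidean distance when each $\ell(\cdot,z)$ is $L$-Lipschitz. With $L=1$ it also
covers, for any loss, the data-dependent pseudometric
$n^{-1/q}\|\boldsymbol{L}_S(w)-\boldsymbol{L}_S(w')\|_q$.

\paragraph{Assumptions}
We fix $\zeta\in(0,1)$ and keep the boundedness assumption of \cite{andreeva}.

\begin{assumption}
  \label{ass:bounded}
  The loss $\ell$ is measurable and takes values in $[0,B]$ for some $B>0$.
\end{assumption}

The proofs in \cite{andreeva} also assume that the law of $S$ has full support and that the
conditional law of the trajectory is continuous in $S$ (Assumption~2 there). We need neither.

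\subsection{Persistent homology bound}
\label{sec:ph}

\begin{theorem}
  \label{thm:ph}
  Let Assumption~\ref{ass:bounded} hold and let $\ell$ be $(q,L,\rho)$-Lipschitz. For
  $\alpha\in[0,1]$, put $K_{n,\alpha}:=2(2L\sqrt n/B)^\alpha$. With probability at least
  $1-\zeta$,
  \begin{align*}
    \max_{t_0\le i\le T}G_S(w_i)\le
    2B\sqrt{\frac{\log\big(1+K_{n,\alpha}\Ea(\traj)\big)}{n}}
    +3B\sqrt{\frac{\Iinf(S,\traj)+\log(1/\zeta)}{2n}}.
  \end{align*}
\end{theorem}

Multiplying the first term by $\sqrt2$ and adding $2B/\sqrt n$ gives exactly the bound of
\cite[Theorem~3.4]{andreeva}, which therefore follows. We outline the argument here and give the
details in Appendix~\ref{sec:proof-ph}.

\begin{proof}[Proof sketch]
  By \eqref{eq:change} and the classical bound for a fixed set, it is enough to control the
  expected maximum of the Rademacher process on the trajectory. For every choice of signs, $s$
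  times this process is a $\lambda$-Lipschitz function $f$, with $\lambda=Ls$. Root an MST at $r$.
  From a parent $p(b)$ to its child $b$, the function $e^f$ increases by at most
  $(\lambda\rho(b,p(b)))^\alpha e^{f(b)}$. Hence
  \begin{align*}
    \max_a e^{f(a)}\le e^{f(r)}+\sum_{b\ne r}\big(\lambda\rho(b,p(b))\big)^\alpha e^{f(b)} .
  \end{align*}
  The weights add up to $1+\lambda^\alpha\Ea$. It remains to take expectations and choose $s$.
\end{proof}

\subsection{Positive magnitude bound}
\label{sec:mag}

Using $\beta_+$ in place of the tree weights gives the second result.

\begin{theorem}
  \label{thm:mag}
  Let Assumption~\ref{ass:bounded} hold and let $\ell$ be $(q,L,\rho)$-Lipschitz. Let $s>0$ be
  such that $(\traj,Ls\rho)$ admits a positive magnitude. With probability at least $1-\zeta$,
  \begin{align*}
    \max_{t_0\le i\le T}G_S(w_i)\le
    \frac2s\log\PMag(Ls\traj)+\frac{sB^2}{4n}
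    +3B\sqrt{\frac{\Iinf(S,\traj)+\log(1/\zeta)}{2n}}.
  \end{align*}
\end{theorem}

This implies \cite[Theorem~3.5]{andreeva}, whose second term is $sB^2/n$. The idea of weighting
exponential moments by $\beta_+$ is due to \cite[Appendix~B.7]{andreeva}, and
Lemma~\ref{lem:moment} below is an abstract form of that computation. For this theorem our
simplification is the removal of PAC-Bayesian theory, and the better constant comes from centering
the loss.

\begin{remark}
  Both theorems are deterministic consequences of the event in Lemma~\ref{lem:transfer}, which
  does not involve $\rho$, $L$, $\alpha$ or $s$. They therefore hold together, and these parameters
  may be chosen after training.
\end{remark}

\section{Conclusion}

The lifetime sum and the positive magnitude bound the generalization error for the same reason.
Each measures the mass of a system of weights that turns a maximum of exponentials into a sum. For
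the lifetime sum, the weights can be read off the edges of the tree, so the trajectory never has
to be covered or packed.

\paragraph{Limitations \& future work}
The term $\Iinf(S,\traj)$ is the same as in \cite{andreeva}; it is hard to evaluate and can be
infinite. Our Rademacher estimates hold for every sample and every finite set, so they are also
available to approaches that avoid this term, such as \cite{tuci}. We have not optimized the
constants.

\appendix

\section*{Appendix}
Appendix~\ref{sec:additional} fixes notation and states the concentration inequality we use.
Appendix~\ref{sec:proofs} contains the proofs.

\section{Additional technical background}
\label{sec:additional}

\subsection{Rademacher complexity}

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of everything else.
For a sample $S$ and a nonempty finite set $W\subset\R^d$, define
\begin{align*}
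  Y_w:=\frac1n\sum_{i=1}^n\epsilon_i\Big(\ell(w,z_i)-\frac B2\Big),\qquad
  \Rad(W,S):=\E_\epsilon\max_{w\in W}Y_w .
\end{align*}
This is the usual empirical Rademacher complexity, since the shift by $B/2$ adds to every $Y_w$
the same variable of mean zero.

\subsection{Bounded differences}

\begin{theorem}[McDiarmid \cite{mcdiarmid}]
  \label{thm:mcdiarmid}
  Let $S$ have $n$ independent coordinates. Let $\Phi$ be a measurable real function whose value
  changes by at most $c$ when one coordinate is changed. Then
  $\Prob(\Phi(S)>\E\Phi(S)+t)\le e^{-2t^2/(nc^2)}$ for all $t>0$.
\end{theorem}

\section{Proofs of the theoretical results}
\label{sec:proofs}

\subsection{Warm-up: from fixed sets to trajectories}

For a fixed set, the following bound is classical (see \cite{bartlett}, and
\cite[Theorem~1]{dupuis24} for these constants). The last line of the proof is the argument of
\cite{dwork}.

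\begin{lemma}
  \label{lem:transfer}
  Under Assumption~\ref{ass:bounded}, with probability at least $1-\zeta$,
  \begin{align*}
    \max_{w\in\traj}G_S(w)\le2\,\Rad(\traj,S)+t,\qquad
    t:=3B\sqrt{\frac{\Iinf(S,\traj)+\log(1/\zeta)}{2n}} .
  \end{align*}
\end{lemma}

\begin{proof}
  We may assume that $I:=\Iinf(S,\traj)$ is finite. Put
  $\Phi(S,W):=\max_{w\in W}G_S(w)-2\,\Rad(W,S)$ and fix $W$. Let $(z_i')$ be an independent copy
  of $S$. By Jensen's inequality, and because exchanging $z_i$ with $z_i'$ preserves the joint
  law,
  \begin{align*}
    \E\max_{w\in W}G_S(w)
    &\le\E\max_{w\in W}\frac1n\sum_{i}\big(\ell(w,z_i')-\ell(w,z_i)\big)\\
    &=\E\max_{w\in W}\frac1n\sum_{i}\epsilon_i\big(\ell(w,z_i')-\ell(w,z_i)\big)
    \le2\,\E\,\Rad(W,S).
  \end{align*}
  Thus $\E\Phi(S,W)\le0$. Changing one $z_i$ moves each $G_S(w)$ and each $Y_w$ by at most $B/n$,
  and so moves $\Phi$ by at most $3B/n$. Theorem~\ref{thm:mcdiarmid} gives
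  \begin{align*}
    \Prob(\Phi(S,W)>t)\le e^{-2nt^2/(9B^2)}=\zeta e^{-I}.
  \end{align*}
  This holds for every $W$, so the set $\{\Phi>t\}$ has measure at most $\zeta e^{-I}$ under
  $\Prob_S\otimes\Prob_{\traj}$. By \eqref{eq:change}, its measure under the joint law is at most
  $\zeta$.
\end{proof}

From now on, $S$ and $W=\traj$ are fixed, and so is $\rho$. Only the signs are random, and it
remains to bound $2\,\Rad(W,S)$.

\subsection{Weighted exponential moments}

\begin{definition}
  A function $\nu:W\to[0,\infty)$ is \emph{$\lambda$-dominating} if
  \begin{align*}
    \max_{a\in W}e^{f(a)}\le\sum_{b\in W}\nu(b)\,e^{f(b)}
  \end{align*}
  for every $f:W\to\R$ that is $\lambda$-Lipschitz with respect to $\rho$. Its mass is
  $|\nu|:=\sum_b\nu(b)$.
\end{definition}

The constant function $1$ is always dominating. For that choice, the next proof is the usual proof
of Massart's lemma.

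\begin{lemma}
  \label{lem:moment}
  Let Assumption~\ref{ass:bounded} hold, let $\ell$ be $(q,L,\rho)$-Lipschitz, and let $s>0$. If
  $\nu$ is $Ls$-dominating, then
  \begin{align*}
    2\,\Rad(W,S)\le\frac2s\log|\nu|+\frac{sB^2}{4n}.
  \end{align*}
\end{lemma}

\begin{proof}
  For every choice of signs, H\"older's inequality gives
  $|Y_a-Y_b|\le n^{-1/q}\|\boldsymbol{L}_S(a)-\boldsymbol{L}_S(b)\|_q\le L\rho(a,b)$, so
  $w\mapsto sY_w$ is $Ls$-Lipschitz. By independence and $\cosh x\le e^{x^2/2}$, we have
  $\E_\epsilon e^{sY_b}\le\cosh^n(sB/(2n))\le e^{s^2B^2/(8n)}$. Jensen's inequality now yields
  \begin{align*}
    e^{s\,\Rad(W,S)}\le\E_\epsilon\max_{a\in W}e^{sY_a}
    \le\sum_{b\in W}\nu(b)\,\E_\epsilon e^{sY_b}\le|\nu|\,e^{s^2B^2/(8n)}.
  \end{align*}
  Take logarithms and multiply by $2/s$.
\end{proof}

\subsection{Proof of the persistent homology bound}
\label{sec:proof-ph}

\begin{lemma}[Telescoping along a tree]
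  \label{lem:tree}
  For all $\lambda>0$ and $\alpha\in[0,1]$, there is a $\lambda$-dominating function of mass
  $1+\lambda^\alpha\Ea(W)$.
\end{lemma}

\begin{proof}
  Root an MST of $W$ at any point $r$, and let $p(b)$ be the parent of $b\ne r$. Set $\nu(r):=1$
  and $\nu(b):=(\lambda\rho(b,p(b)))^\alpha$. Each edge is counted once, so $\nu$ has the stated
  mass. Let $f$ be $\lambda$-Lipschitz. Since $1-e^{-x}\le\min(1,x)\le x^\alpha$ for $x\ge0$, every
  $b\ne r$ satisfies
  \begin{align*}
    e^{f(b)}-e^{f(p(b))}\le\big(1-e^{-\lambda\rho(b,p(b))}\big)e^{f(b)}\le\nu(b)\,e^{f(b)}.
  \end{align*}
  Sum this along the path from $r$ to any point $a$. The left sides telescope and the right sides
  are nonnegative, so $e^{f(a)}-e^{f(r)}\le\sum_{b\ne r}\nu(b)e^{f(b)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ph}]
  Write $E:=\Ea(W)$, $K:=K_{n,\alpha}$ and $H:=\log(1+KE)$. By Lemma~\ref{lem:transfer}, it
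  suffices to show that $2\,\Rad(W,S)\le2B\sqrt{H/n}$. Lemmas~\ref{lem:moment} and~\ref{lem:tree}
  give, for every $s>0$,
  \begin{align*}
    2\,\Rad(W,S)\le\frac2s\log\big(1+(Ls)^\alpha E\big)+\frac{sB^2}{4n}.
  \end{align*}
  If $E=0$, let $s\to0$. Otherwise take $s:=4\sqrt{nH}/B$. Then
  $(Ls)^\alpha=2^{\alpha-1}H^{\alpha/2}K\le e^HK$, so
  $1+(Ls)^\alpha E\le e^H(1+KE)=e^{2H}$. Therefore
  \[
    2\,\Rad(W,S)\le\frac{4H}{s}+\frac{sB^2}{4n}=2B\sqrt{\frac Hn}.\qedhere
  \]
\end{proof}

\subsection{Proof of the positive magnitude bound}

\begin{proof}[Proof of Theorem~\ref{thm:mag}]
  Let $\lambda:=Ls$ and let $\beta$ be as in \eqref{eq:weighting}, with $X=W$. If $f$ is
  $\lambda$-Lipschitz, then for all $a\in W$,
  \begin{align*}
    e^{f(a)}=\sum_{b\in W}\beta(b)\,e^{f(a)-\lambda\rho(a,b)}
    \le\sum_{b\in W}\beta(b)_+\,e^{f(b)}.
  \end{align*}
  So $\beta_+$ is $\lambda$-dominating, with mass $\PMag(\lambda W)$. Apply
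  Lemmas~\ref{lem:moment} and~\ref{lem:transfer}.
\end{proof}

\end{document}
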